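# Path Learning with Sum-of-Squares Advantages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory advantage regression (TAR) turns path optimization into regression by requiring its advantage model to be nonpositive everywhere. We ask what this requirement costs. Suppose that $d$ linear features approximate the optimal advantage within $\epsilon$, and still do so when an action receives a bonus. We show that a negated sum of squares of the same features is then accurate within $34\epsilon$, which makes TAR a semidefinite program of polynomial size. Enforcing the sign by linear inequalities can instead take exponentially many features, and for exact models its cost is quasi-polynomial if and only if the log-rank conjecture holds.

## 1 Introduction

We study offline path learning, where a path of high yield must be found from logged paths and their noisy yields. Miyaguchi [Miy25] proposed *trajectory advantage regression* (TAR) for this problem. TAR fits the yield as a constant plus a sum of advantages $A_\theta(s,a)$, which serve both to choose a path and to attribute its yield to individual actions. It is a regression only because $A_\theta\le0$ is assumed at every prefix, so that the Bellman inequalities there hold automatically. But there are exponentially many prefixes, and checking the sign is already coNP-hard for quadratic functions of binary actions. This raises a question: *if the optimal advantage has a small linear model, does it have a small model that is nonpositive by construction?*

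For arbitrary families of yields the answer is no. We show that it is yes for any family in which one may add a bonus to an action, such as the yields that are sums of edge rewards. No new features are needed: one takes sums of squares of the given ones, and the approximation error grows by an absolute constant factor. A single semidefinite regression then recovers the attributions of all paths, together with a near-optimal path. Linear inequalities cannot do the same. For exact models, their worst-case cost equals the largest nonnegative rank of a Boolean matrix of given rank, up to a shift of two in the rank. For approximate models, their cost is exponential.

Section 2 fixes the setting. Section 3 converts linear models into sums of squares, and Section 4 analyzes the resulting regression. Section 5 proves the lower bounds. Sections 6 and 7 discuss earlier work and what remains open.

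## 2 Preliminaries

We write $\{x\}_+=\max(0,x)$, $\mathbf 1[\cdot]$ for an indicator, and $sa$ for concatenation. The norm $\|f\|_\infty$ is taken over the domain of $f$. The nonnegative rank $\operatorname{rank}_+M$ is the least number of nonnegative rank-one matrices that sum to $M$.

**Offline path learning.** Let $\mathcal A$ be a finite action set, $\Psi\subseteq\mathcal A^H$ a nonempty set of feasible paths, and $J:\Psi\to\mathbb R$ a yield. For $\psi=(a_1,\dots,a_H)$, write $\psi^k=(a_1,\dots,a_k)$, and put
$$\mathcal S_k=\{\psi^k:\psi\in\Psi\},\qquad \mathcal S_{k,a}=\{s\in\mathcal S_{k-1}:sa\in\mathcal S_k\}.$$
The actions available at a prefix are known. Unknown feasibility, as in [Miy25], is represented by taking $\Psi=\mathcal A^H$ and giving infeasible paths zero yield.

**Values and drawdowns.** The optimal value $V^*(s)$ is the largest yield of a feasible path that begins with $s$. The *drawdown* of action $a$ at step $k$ is the negated optimal advantage,
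$$D_{k,a}(s)=-A^*(s,a)=V^*(s)-V^*(sa)\ge0,\qquad s\in\mathcal S_{k,a}.$$
With $J^*=\max_\Psi J$, telescoping gives the decomposition on which TAR rests,
$$V^*(\psi^k)=J^*-\sum_{j\le k}D_{j,a_j}(\psi^{j-1}).\tag{1}$$

**Advantage models.** *Features of width $d$* are maps $\phi_{k,a}:\mathcal S_{k,a}\to\mathbb R^d$, chosen before the yield is known. We compare three models for $D_{k,a}$, with separate parameters for each pair $(k,a)$.

- A *linear* model is $\langle\theta,\phi_{k,a}\rangle$ with $\theta\in\mathbb R^d$. We denote this space of functions by $U_{k,a}$.
- A *polyhedral* model is $\langle\theta,\phi_{k,a}\rangle$ with $\theta\ge0$ and $\phi_{k,a}\ge0$.
- A *squared* model is $\phi_{k,a}^\top\Theta\,\phi_{k,a}$ with $\Theta\succeq0$.

The last two have the correct sign by construction. Polyhedral models cover every way of enforcing the sign by linear inequalities. Indeed, suppose that a model is affine in its parameters and is nonnegative whenever they lie in a nonempty polyhedron with $m$ inequalities. Farkas' lemma writes its value at each prefix as a nonnegative combination of the $m$ slacks and the constant $1$. This gives a polyhedral model of width $m+1$.

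**Bonuses.** A *bonus* $t\ge0$ on $(k,a)$ replaces $J$ by $J+t\,\mathbf 1[a_k=a]$. For $s\in\mathcal S_{k,a}$, it raises $V^*(sa)$ by $t$ and leaves the values of the other children of $s$ unchanged. Hence it acts on the drawdown by
$$D_{k,a}\ \longmapsto\ \{D_{k,a}-t\}_+.\tag{2}$$
We call the features *$\epsilon$-stable for $J$* if the linear model remains accurate under this change, that is,
$$\min_{u\in U_{k,a}}\big\|\{D_{k,a}-t\}_+-u\big\|_\infty\le\epsilon\qquad\text{for all }k,\ a\text{ and }t\ge0.\tag{3}$$
When $J$ takes values in $[0,1]$, only $t\le1$ matters.

If a family of yields is closed under bonuses, then every linear model that contains its drawdowns is $0$-stable for each member. The basic example is the family of *additive* yields $\sum_k w_k(a_k)$. Any linear space of yields that contains these is another, such as the edge-dependent yields $\sum_k w_k(a_{k-1},a_k)$. Even additive yields have history-dependent drawdowns, because the feasible completions depend on the prefix.

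## 3 Linear-to-Square Reduction

This section shows that stable features also give an accurate squared model. In the exact case, the reason is that the linear model must contain every level set of the drawdown.

**Lemma 1 (Level sets).** *Let the features have width $d$ and be $0$-stable for $J$. Let $v_1<\dots<v_m$ be the positive values of $D=D_{k,a}$, and put $v_0=0$. Then $m\le d$, each function $\mathbf 1[D\ge v_i]$ belongs to $U_{k,a}$, and*
$$D=\sum_{i=1}^m(v_i-v_{i-1})\,\mathbf 1[D\ge v_i].\tag{4}$$
*Moreover, $\sqrt D\in U_{k,a}$.*

*Proof.* Since $D$ takes no value strictly between $v_{i-1}$ and $v_i$,
$$\mathbf 1[D\ge v_i]=\frac{\{D-v_{i-1}\}_+-\{D-v_i\}_+}{v_i-v_{i-1}}\in U_{k,a}.$$
These are indicators of strictly nested nonempty sets, so they are linearly independent and $m\le d$. For any $f$ with $f(0)=0$,
$$f(D)=\sum_i\big(f(v_i)-f(v_{i-1})\big)\mathbf 1[D\ge v_i].$$
Take $f(x)=x$ and $f(x)=\sqrt x$. ∎

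This proof divides by gaps that can be arbitrarily small, so it does not tolerate approximation error. To obtain a robust statement, we use one square for each scale of the drawdown.

**Theorem 2.** *Let the features be $\epsilon$-stable for $J$. Then for each $(k,a)$ there is $\bar\Theta_{k,a}\succeq0$ with*
$$\big\|D_{k,a}-\phi_{k,a}^\top\bar\Theta_{k,a}\phi_{k,a}\big\|_\infty\le34\,\epsilon.$$

*Proof.* Lemma 1 covers $\epsilon=0$, so assume $\epsilon>0$ and drop the subscripts $(k,a)$. Put $\omega=\pi/(2\ln4)$ and $x_j=7\epsilon\cdot4^{j-1}$ for $j\ge0$. For $j\ge1$, define
$$g_j(x)=\begin{cases}\sqrt x\,\cos\big(\omega\ln(x/x_j)\big)&(x_{j-1}\le x\le x_{j+1}),\\0&(\text{otherwise}).\end{cases}$$
These functions are continuous and nonnegative. On $[x_j,x_{j+1}]$ with $j\ge1$, only $g_j$ and $g_{j+1}$ can be nonzero, and their phases differ by $\pi/2$. On $[0,x_1]$, only $g_1$ can be nonzero. Therefore
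$$\sum_jg_j(x)^2=x\quad(x\ge7\epsilon),\qquad 0\le\sum_jg_j(x)^2\le x\quad(0\le x\le7\epsilon).\tag{5}$$

We next approximate $g_j(D)$ within $U$. Inside its support, $g_j''=-(\tfrac14+\omega^2)g_j/x^2\le0$. Its slopes at the two ends of the support are $2\omega/\sqrt{x_j}$ and $-\omega/(2\sqrt{x_j})$. Its distributional second derivative $\mu_j$ thus consists of two positive atoms of total mass $5\omega/(2\sqrt{x_j})$ and a negative part of the same mass. Hence $\mu_j$ has total variation $5\omega/\sqrt{x_j}\le6/\sqrt{x_j}$, and
$$g_j(D)=\int_0^\infty\{D-t\}_+\,\mu_j(dt).$$
The uniform distance to $U$ is a seminorm. By (3) and the triangle inequality for integrals, there is $u_j\in U$ such that $e_j=u_j-g_j(D)$ satisfies
$$\|e_j\|_\infty\le6\epsilon/\sqrt{x_j}.$$
We take $u_j=0$ whenever $g_j(D)\equiv0$, which holds for all large $j$.

Now fix a prefix and let $x$ be its drawdown. At this prefix,
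$$\sum_ju_j^2-x=\Big(\sum_jg_j(x)^2-x\Big)+\sum_je_j^2+2\sum_jg_j(x)e_j.$$
The first term lies in $[-7\epsilon,0]$ by (5). The second lies in $[0,7\epsilon]$, because $36\epsilon^2\sum_{j\ge1}1/x_j=48\epsilon/7$. The third vanishes if $x<x_0$. Otherwise $x\in[x_i,x_{i+1}]$ for some $i\ge0$, and only the indices $i$ and $i+1$ can contribute. By Cauchy–Schwarz and (5), the third term is then at most
$$2\sqrt x\cdot6\epsilon\sqrt{1/x_i+1/x_{i+1}}\le12\sqrt5\,\epsilon<27\epsilon$$
in absolute value. The total error is at most $34\epsilon$. Finally, write $u_j=\langle\theta_j,\phi\rangle$ and set $\bar\Theta=\sum_j\theta_j\theta_j^\top$. ∎

The constant does not depend on the width, the horizon, the number of actions or the range of the yield. The only property of paths that we used is (2), so the theorem also holds for optimal advantages in finite-horizon MDPs with finitely many states and stochastic transitions.

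Stability cannot be dropped. On $\{0,1\}^H$, consider the yields $J(sa)=-a\,p(s)$, where $p$ ranges over the quadratics that are nonnegative on $\{0,1\}^{H-1}$. The only nonzero drawdown is $D_{H,1}=p$, so linear width $O(H^2)$ suffices. An exact squared model, however, is a semidefinite factorization of the slack matrix of the correlation polytope. Every such factorization has size $2^{\Omega(H^{2/13})}$ [LRS15].

## 4 Semidefinite Trajectory Advantage Regression

We now run TAR with the squared model. Its parameter is $\theta=(c,(\Theta_{k,a}))$ with $c\in\mathbb R$ and $\Theta_{k,a}\succeq0$, and
$$A_\theta(s,a)=-\phi_{k,a}(s)^\top\Theta_{k,a}\phi_{k,a}(s),\qquad V_\theta(\psi^k)=c+\sum_{j\le k}A_\theta(\psi^{j-1},a_j).$$

The data are pairs $(\psi_i,y_i)_{i=1}^n$. Given the paths, the $y_i\in[0,1]$ are independent with means $J(\psi_i)$, where $J:\Psi\to[0,1]$. Let $\hat{\mathbb E}$ denote the sample average. We use the loss of [Miy25], with the logged prefixes as its state distribution:
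$$\hat{\mathcal L}(\theta)=\frac1H\sum_{k=0}^{H-1}\hat{\mathbb E}\big[V_\theta(\psi^k)\big]+\frac\lambda2\,\hat{\mathbb E}\big[(y-V_\theta(\psi))^2\big].\tag{6}$$
The further constraint $V_\theta\ge0$ imposed there is not needed. Minimizing (6) is a least-squares problem over at most $H|\mathcal A|$ semidefinite blocks of size $d$.

Let $\mathcal V$ be the linear span of the functions $V_\theta$, and write $\|f\|_k=\max_{s\in\mathcal S_k}|f(s)|$. We say that the data have *coverage $C$* if
$$\|f\|_k^2\le C\,\hat{\mathbb E}\big[f(\psi^k)^2\big]\qquad(f\in\mathcal V,\ 0\le k\le H).\tag{7}$$
This is the usual leverage condition of linear regression, and it forces $C\ge1$. It is attainable with polynomial $C$ for any features. The Kiefer–Wolfowitz theorem [KW60] gives, for each $k$, a distribution on $\mathcal S_k$ with constant at most $\dim\mathcal V\le1+H|\mathcal A|d^2$. Extending these prefixes to paths and mixing over $k$ loses a factor of $H+1$.

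**Theorem 3.** *Let the features be $\epsilon$-stable for $J$, and let the data have coverage $C$. For $\delta\in(0,1)$, put*
$$\nu=\sqrt{\frac{C\ln(2C/\delta)}{2n}}+34H\epsilon,\qquad\lambda=\frac{\sqrt C}{\nu}.$$
*With probability at least $1-\delta$, every $\hat\theta$ that minimizes (6) to within $\nu$ satisfies*
$$\sum_{k=1}^H\ \max_{a,\ s\in\mathcal S_{k,a}}\big|A_{\hat\theta}(s,a)-A^*(s,a)\big|\le50HC^{3/2}\nu.$$
*On the same event, every path $\hat\psi$ obtained by maximizing $A_{\hat\theta}$ step by step satisfies*
$$J^*-J(\hat\psi)\le50HC^{3/2}\nu.$$

*Proof.* Let $\bar\theta$ consist of $c=J^*$ and the matrices of Theorem 2. By (1), $|V_{\bar\theta}-V^*|\le34H\epsilon\le\nu$ everywhere, with no error at the root. Put
$$\Delta=V_{\hat\theta}-V_{\bar\theta}\in\mathcal V,\qquad x^2=\hat{\mathbb E}[\Delta(\psi)^2],\qquad b=\frac1H\sum_{k<H}\hat{\mathbb E}[\Delta(\psi^k)].$$

We first bound the noise. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(f(\psi_i))_i:f\in\mathcal V\}$. By (7), its diagonal entries are at most $C/n$, so its rank is at most $C$. Put $\xi_i=y_i-J(\psi_i)$ and apply Hoeffding's inequality along an orthonormal basis of the range of $\Pi$. With probability at least $1-\delta$, we get $\|\Pi\xi\|_2^2\le\frac C2\ln(2C/\delta)$. On this event,
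$$\hat{\mathbb E}\big[(y-V_{\bar\theta}(\psi))\Delta(\psi)\big]\le\nu x.$$
Expanding $\hat{\mathcal L}(\hat\theta)\le\hat{\mathcal L}(\bar\theta)+\nu$ therefore gives
$$b+\frac\lambda2x^2\le\sqrt C\,x+\nu.\tag{8}$$

Next we use the sign of the model. Let $\psi$ be an optimal completion of an arbitrary prefix $s$. Since $A_{\hat\theta}\le0$, condition (7) gives
$$V_{\hat\theta}(s)\ge V_{\hat\theta}(\psi)\ge V_{\bar\theta}(\psi)-\sqrt C\,x\ge V^*(s)-\nu-\sqrt C\,x.$$
Thus $\Delta\ge-\eta$ everywhere, where $\eta=\sqrt C\,x+2\nu$. Substituting $b\ge-\eta$ into (8) yields $(x/\nu)^2\le4(x/\nu)+6$. Hence $x\le6\nu$ and $\eta\le8\sqrt C\,\nu$. Maximizing $\sqrt C\,x-\lambda x^2/2$ over $x$ in (8) also gives $b\le\frac32\sqrt C\,\nu$.

By (7), $\|\Delta\|_k^2\le C\|\Delta\|_k\,\hat{\mathbb E}|\Delta(\psi^k)|$. Since $|\Delta|\le\Delta+2\eta$, it follows that
$$\sum_{k<H}\|\Delta\|_k\le CH(b+2\eta)\le\tfrac{35}2HC^{3/2}\nu.$$
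Adding $\|\Delta\|_H\le6\sqrt C\,\nu$ and the error of $V_{\bar\theta}$, we obtain
$$\sum_{k=0}^H\|V_{\hat\theta}-V^*\|_k\le25HC^{3/2}\nu.$$
Each advantage is a difference of two consecutive values, which proves the first claim. At step $k$, the greedy path selects a child that maximizes $V_{\hat\theta}$, so its true drawdown is at most $2\|V_{\hat\theta}-V^*\|_k$. Summing over $k$ and using (1) proves the second claim. ∎

The proof compares $\hat\theta$ only with $\bar\theta$, so the minimization may be confined to any convex set that contains $\bar\theta$. A bounded one is available. By (7), a member of $U_{k,a}$ that vanishes on the logged occurrences of $(k,a)$ vanishes everywhere. We may therefore remove redundant features and whiten the rest on those occurrences. Then $\operatorname{tr}\bar\Theta_{k,a}\le1+34\epsilon$, while $J^*\in[0,1]$. The ellipsoid method now finds a suitable $\hat\theta$ in polynomial time, evaluating features only on the logged paths.

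## 5 Limits of Polyhedral Models

We now show that linear inequalities cannot replace the semidefinite constraint, even for two actions and additive yields. Let $d(\Psi)$ be the least width of a linear model that contains the drawdowns of all additive yields on $\Psi$. Define $d_+(\Psi)$ likewise for polyhedral models. By Lemma 1, a squared model of width $d(\Psi)$ always suffices.

For $\mathcal A=\{0,1\}$, an additive yield is $J_w(\psi)=\sum_kw_ka_k$ up to a constant. If $\|w\|_\infty\le1/H$, the constant can be chosen so that the yield lies in $[0,1]$.

Call $Z\subseteq\{0,1\}^H$ *isolated* if no two of its strings differ in exactly one position. We use the feasible sets $\Psi_Z=\{0,1\}^H\setminus Z$. For a suffix $u$, put $z_u(s)=\mathbf 1[su\in Z]$. The *cut matrices* of $Z$ are the matrices $(z_u(s))_{s,u}$, one for each length of $s$.

**Lemma 4 (Forbidden paths).** *Let $Z$ be isolated, and consider $J_w$ on $\Psi_Z$. For all $k$, $a$ and $t\ge0$, there is $v\in\{0,1\}^{H-k}$ such that*
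$$\{D_{k,a}-t\}_+=\gamma+\gamma_0z_{0v}+\gamma_1z_{1v}$$
*for constants with $|\gamma_0|,|\gamma_1|\le\|w\|_\infty$. In particular, if all cut matrices have rank at most $r$, then $d(\Psi_Z)\le r+1$.*

*Proof.* Suppose $k<H$. Put $v=(\mathbf 1[w_j>0])_{j>k}$ and $\kappa=\min_{j>k}|w_j|$. Without constraints, $v$ is a best completion of $sa$, and every other completion loses at least $\kappa$. If $sav\in Z$, then flipping the cheapest bit of $v$ is feasible and loses exactly $\kappa$. Hence
$$V^*(s1)-V^*(s0)=w_k+\kappa z_{0v}(s)-\kappa z_{1v}(s).\tag{9}$$
The function $\{D_{k,a}-t\}_+$ is a 1-Lipschitz function of (9). By isolation, $(z_{0v},z_{1v})$ takes only the values $(0,0)$, $(1,0)$ and $(0,1)$. Every function on these three points is affine, and here its coefficients satisfy $|\gamma_0|,|\gamma_1|\le\kappa$.

For $k=H$, the suffix $v$ is empty, and
$$\{D_{H,a}-t\}_+=\{(1-2a)w_H-t\}_+\,(1-z_{1-a}).\qquad∎$$

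Any Boolean matrix $M$ can be embedded in such a problem. Encode its rows $x$ and its columns $y$ injectively by strings $\bar x$ and $\bar y$, each code being an isolated set. Then
$$Z_M=\{\bar x\,1\,\bar y:M(x,y)=1\}$$
is isolated. Let $k$ be the position of the middle bit. For a column $y$, take $w_j=0$ for $j<k$ and $w_{k+j}=(2\bar y_j-1)/H$ for $j\ge1$. At $s=\bar x$, the right side of (9) is then $w_k-M(x,y)/H$. Consequently,
$$D_{k,1}(\bar x)=\frac{M(x,y)}H\ \text{ if }w_k=0,\qquad D_{k,0}(\bar x)=\frac{1-M(x,y)}H\ \text{ if }w_k=\frac1H.\tag{10}$$
An exact polyhedral model thus gives nonnegative factorizations of both $M$ and $1-M$.

Let $\beta(r)$ be the largest nonnegative rank of a Boolean matrix whose real rank is at most $r$.

**Theorem 5.** *For every $d\ge3$,*
$$\beta(d-2)\ \le\ \max_{\Psi:\ d(\Psi)\le d}d_+(\Psi)\ \le\ \beta(d).$$
*The lower bound holds with two actions. The upper bound holds for every family of yields that is closed under bonuses.*

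*Proof.* For the upper bound, take the $\{0,1\}$-valued members of $U_{k,a}$ as the columns of a matrix. It has rank at most $d$, so its columns lie in the cone generated by at most $\beta(d)$ nonnegative functions. By (4), this cone contains every drawdown $D_{k,a}$.

For the lower bound, choose $M$ of rank at most $d-2$ with $\operatorname{rank}_+M=\beta(d-2)$. Encode its rows and columns by unit vectors. At a cut before the middle bit, only the zero prefix and the unit-vector prefixes give nonzero rows of the cut matrix. The latter rows are rows of $M$ padded with zeros, so the rank is at most $d-1$. At a cut after the middle bit, the same argument applies to columns. Lemma 4 gives $d(\Psi_{Z_M})\le d$, and (10) gives $d_+(\Psi_{Z_M})\ge\beta(d-2)$. ∎

The log-rank conjecture asserts that the deterministic communication complexity $\operatorname{cc}(M)$ of a Boolean matrix is polynomial in $\log\operatorname{rank}M$. For matrices of rank at least two, the following bounds are known [LS93, ST23]:
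$$\log_2\operatorname{rank}_+M\le\operatorname{cc}(M)\le O(\log\operatorname{rank}_+M\cdot\log\operatorname{rank}M),\qquad\operatorname{cc}(M)=O(\sqrt{\operatorname{rank}M}).$$
Combining them with Theorem 5 gives the following.

**Corollary 6.** *Every $\Psi$ satisfies $d_+(\Psi)\le2^{O(\sqrt{d(\Psi)})}$. The bound $d_+(\Psi)\le2^{\operatorname{polylog}d(\Psi)}$ holds for all $\Psi$ if and only if the log-rank conjecture is true.*

The paths in Theorem 5 are long. A superpolynomial gap also occurs with short paths, where Theorem 3 runs in time polynomial in $d(\Psi)$ given polynomial coverage.

**Theorem 7.** *For infinitely many $\ell$, there is $\Psi\subseteq\{0,1\}^H$ with*
$$H\le\operatorname{poly}(\ell),\qquad d(\Psi)\le2^{O(\ell\log\ell)},\qquad d_+(\Psi)\ge2^{\ell^2/\operatorname{polylog}\ell}.$$

*Proof.* We use two published results, combined as in [GKY22].

1. For infinitely many $\ell$, some Boolean function $f$ of $N\le\operatorname{poly}(\ell)$ variables is a sum of mutually exclusive conjunctions of width at most $\ell$, while every CNF for $f$ has width at least $\ell^2/\operatorname{polylog}\ell$ [BBG+21].
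2. For each $N$, there is $h:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with $b=\Theta(\log N)$ and the following property. If $f$ requires CNF width $W$, then covering the zeros of $M(x,y)=f(h(x_1,y_1),\dots,h(x_N,y_N))$ by all-zero rectangles takes $2^{\Omega(bW)}$ rectangles [Göö15].

The function $f$ has at most $(2N+1)^\ell$ terms. After composition with $h$, each term depends on at most $2b\ell$ bits. Hence $M$ is a sum of $T=2^{O(\ell\log\ell)}$ conjunctions in the bits of $(x,y)$.

Encode $x$ and $y$ by appending a parity bit to each, so that $H=2Nb+3$. The indicator of $Z_M$ is a sum of $T$ products, each of one conjunction and two parity checks. A cut splits at most one of the checks, so each product has rank at most two across it. Lemma 4 gives $d(\Psi_{Z_M})\le2T+1$. By (10), $d_+(\Psi_{Z_M})\ge\operatorname{rank}_+(1-M)$, which is at least the number of rectangles needed to cover the zeros of $M$. ∎

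Once approximation error is allowed, the gap becomes exponential. We use the sink function of Chattopadhyay, Mande and Sherif [CMS20], and include a version of their entropy argument.

**Theorem 8.** *For every $m\ge8$, there is $\Psi\subseteq\{0,1\}^H$ with $H=m(m-1)+3$ such that the following holds for the yields $J_w$ with $\|w\|_\infty\le1/H$.*

*(a) For every $\epsilon\in(0,1)$, some features of width $O(H^{3/2}/\epsilon^2)$ are $\epsilon$-stable for all these yields. Hence a squared model of width $O(H^{7/2})$ approximates all their drawdowns within $1/(8H)$.*

*(b) Every polyhedral model that approximates all their drawdowns within $1/(8H)$ has width at least $\frac12e^{m/8}$.*

*Proof.* Let $x$ and $y$ have one bit for each edge of the complete graph on $m$ vertices. Read their sum modulo two as an orientation, and let $M(x,y)=1$ if this orientation has a sink. Encode $x$ and $y$ with parity bits, and take $\Psi=\Psi_{Z_M}$.

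(a) There is at most one sink, so $Z_M$ is a disjoint union of $m$ affine subspaces of $\mathbb F_2^H$. At any cut, we therefore have
$$z_u(s)=\sum_{i=1}^m\mathbf 1[\sigma_i(s)=\tau_i(u)]$$
for some maps $\sigma_i,\tau_i$ into $\mathbb F_2^H$. By Hoeffding's inequality for random sign vectors, there are unit vectors $(e_\sigma)_{\sigma\in\mathbb F_2^H}$ in dimension $O(H/\epsilon^2)$ with $|\langle e_\sigma,e_\tau\rangle|\le\epsilon$ for $\sigma\ne\tau$.

Take as features the constant $1$ and the vectors $e_{\sigma_i(s)}$ for $i\le m$. Each $z_u$ is within $m\epsilon$ of their span. By Lemma 4, each $\{D_{k,a}-t\}_+$ is within $2m\epsilon/H\le\epsilon$ of it. The last assertion follows from Theorem 2 with $\epsilon=1/(272H)$.

(b) Let $P$ be the uniform distribution of $(x,y)$. Let $P_i$ be $P$ conditioned on vertex $i$ being a sink, and put $Q=\frac1m\sum_iP_i$. We claim that every product $R(x,y)=\alpha(x)\alpha'(y)$ of $[0,1]$-valued functions satisfies
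$$\mathbb E_QR\ge\tfrac12\big(\mathbb E_PR-e^{-m/8}\big).\tag{11}$$

We may assume $\mathbb E_PR\ge e^{-m/8}$. Let $p$ and $q$ be the probability densities proportional to $\alpha$ and $\alpha'$ with respect to the uniform distribution. Let $K$ denote relative entropy to uniform. Since $p\le1/\mathbb E\alpha$ and $q\le1/\mathbb E\alpha'$, we have $K(p)+K(q)\le m/8$.

Let $p_i$ and $q_i$ be the marginal densities on the edges at vertex $i$. Each edge meets two vertices, so Shearer's inequality gives
$$\sum_i\big(K(p_i)+K(q_i)\big)\le m/4.$$
Let $o_i$ be the orientation of these edges that makes $i$ a sink, and let $u$ be uniform on them. For $r,r'\ge0$, we have $rr'\ge1-\{1-r\}_+-\{1-r'\}_+$. Together with Pinsker's inequality, this gives
$$\frac{\mathbb E_{P_i}R}{\mathbb E_PR}=\mathbb E_u\big[p_i(u)\,q_i(u+o_i)\big]\ge1-\sqrt{K(p_i)+K(q_i)}.$$
By concavity of the square root, the right side averages over $i$ to at least $1/2$. This proves (11).

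Now take a polyhedral model of width $d$ and error at most $1/(8H)$. By (10), it gives a sum $G$ of $d$ nonnegative rank-one matrices with $|G-(1-M)|\le1/8$ entrywise. Each summand is at most $9/8$, so it is $9/8$ times a product of the form in (11). Moreover, $\mathbb E_QG\le1/8$ and $\mathbb E_PG\ge7/8-m2^{1-m}\ge13/16$. Summing (11) gives
$$\frac18\ge\frac12\Big(\frac{13}{16}-\frac98\,d\,e^{-m/8}\Big),$$
and hence $d\ge\frac12e^{m/8}$. ∎

## 6 Related Work

The loss (6) and the nonpositive parametrization are due to Miyaguchi [Miy25], who compares TAR with a penalized linear program but does not construct a model with the required sign. Decomposing an outcome into nonnegative regrets goes back to Murphy [Mur03].

Enforcing exponentially many Bellman inequalities is the central difficulty of approximate linear programming. The one-sided comparison in the proof of Theorem 3 comes from that literature [dFVR03]. Existing remedies sample the constraints [dFVR04], or assume a few core states whose features generate all others by nonnegative combinations [LBS18, SS20]. For advantage features, a core set gives a polyhedral model of the same width. Theorem 7 therefore supplies instances where every such core set is superpolynomially larger than the semidefinite model.

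Linear optimal values suffice for efficient learning when transitions and rewards are deterministic [WVR13]. With noisy rewards, the problem is NP-hard [KLLM22]. Recent efficient algorithms assume Bellman completeness [MRO26] or linear values for all policies [Zhe26]. Theorem 3 assumes neither, and needs no gap between actions. It requires coverage, and its only structural condition concerns optimal advantages.

Squared models for nonnegative functions were developed in [MBR20]. Sums of squares have been used to certify Bellman inequalities in continuous control, through polynomial hierarchies [LHPT08] or smoothness assumptions [BCRB22]. Theorem 2 needs neither, and it squares the original features. Its quadratic partition of unity is a standard device, used for example by Fefferman and Phong [FP78].

The connection between linear inequalities and nonnegative rank is due to Yannakakis [Yan91]. That a Boolean matrix is its own entrywise square, and so has a small semidefinite factorization, is also known [GPT13]. The new point in Lemma 1 is that bonuses force real-valued drawdowns to be built from Boolean functions in the same span. Cubes with forbidden vertices were studied in [AADK15]. The hard matrices in Section 5 come from the works cited there. What we add is their embedding into advantage functions that have low dimension at every step and for all additive yields.

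## 7 Conclusion

We have determined what TAR pays for its sign constraint when its linear model is stable under action bonuses. With sums of squares, it keeps the same features and loses a constant factor in accuracy. With linear inequalities, the exact cost is that of the log-rank problem, and the approximate cost can be exponential.

Two limitations remain. First, the lower bounds concern representing the advantage, and hence attribution. Optimal paths are easy to find in those examples, and we do not know whether polyhedral models also fail for additive yields when only the optimal value is wanted. Second, Theorem 3 multiplies the approximation error by $H^2C^{3/2}$. It is therefore informative for the instances of Theorem 7 but not for those of Theorem 8, and the best possible dependence on coverage is open.

## References

- [AADK15] G. Angulo, S. Ahmed, S. S. Dey, V. Kaibel. Forbidden vertices. *Mathematics of Operations Research*, 2015.
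- [BBG+21] K. Balodis, S. Ben-David, M. Göös, S. Jain, R. Kothari. Unambiguous DNFs and Alon–Saks–Seymour. *FOCS*, 2021.
- [BCRB22] E. Berthier, J. Carpentier, A. Rudi, F. Bach. Infinite-dimensional sums-of-squares for optimal control. *CDC*, 2022.
- [CMS20] A. Chattopadhyay, N. S. Mande, S. Sherif. The log-approximate-rank conjecture is false. *Journal of the ACM*, 2020.
- [dFVR03] D. P. de Farias, B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.
- [dFVR04] D. P. de Farias, B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, 2004.
- [FP78] C. Fefferman, D. H. Phong. On positivity of pseudo-differential operators. *PNAS*, 1978.
- [GKY22] M. Göös, S. Kiefer, W. Yuan. Lower bounds for unambiguous automata via communication complexity. *ICALP*, 2022.
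- [Göö15] M. Göös. Lower bounds for clique vs. independent set. *FOCS*, 2015.
- [GPT13] J. Gouveia, P. A. Parrilo, R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 2013.
- [KLLM22] D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gaps in reinforcement learning. *COLT*, 2022.
- [KW60] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- [LBS18] C. Lakshminarayanan, S. Bhatnagar, C. Szepesvári. A linearly relaxed approximate linear program for Markov decision processes. *IEEE Transactions on Automatic Control*, 2018.
- [LHPT08] J. B. Lasserre, D. Henrion, C. Prieur, E. Trélat. Nonlinear optimal control via occupation measures and LMI-relaxations. *SIAM Journal on Control and Optimization*, 2008.
- [LRS15] J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
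- [LS93] L. Lovász, M. Saks. Communication complexity and combinatorial lattice theory. *Journal of Computer and System Sciences*, 1993.
- [MBR20] U. Marteau-Ferey, F. Bach, A. Rudi. Non-parametric models for non-negative functions. *NeurIPS*, 2020.
- [Miy25] K. Miyaguchi. Path learning with trajectory advantage regression. arXiv preprint, June 2025.
- [MRO26] Z. Mhammedi, A. Rakhlin, N. Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.
- [Mur03] S. A. Murphy. Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society, Series B*, 2003.
- [SS20] R. Shariff, C. Szepesvári. Efficient planning in large MDPs with weak linear function approximation. *NeurIPS*, 2020.
- [ST23] B. Sudakov, I. Tomon. Matrix discrepancy and the log-rank conjecture. arXiv preprint, 2023.
- [WVR13] Z. Wen, B. Van Roy. Efficient exploration and value function generalization in deterministic systems. *NeurIPS*, 2013.
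- [Yan91] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 1991.
- [Zhe26] Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.
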